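# When Is Tightening Necessary? The Statistical Price of Convex Relaxation in Sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-stage methods for sparse principal component analysis (PCA) solve a convex relaxation and then refine its solution locally. They rest on the belief that a relaxation alone is statistically suboptimal. We determine when this belief is correct. Over $\ell_q$ balls of effective sparsity $s\ll\sqrt n$, and under the planted clique hypothesis, we prove that the best squared error attainable by *any* polynomial-time convex relaxation is
$$(s/n)^{1-q/2}+(s^2/n)^{1/q-1/2}$$
up to logarithmic factors. The first term is the minimax rate, and a two-stage method attains it in polynomial time for general covariance matrices. The second term can be larger by a power of $n$. For a fixed $\ell_q$ ball this happens exactly when $q>1$. The lower bound allows arbitrary penalties, lifted variables and data-driven tuning. The matching upper bound comes from a strengthened semidefinite program, which under exact sparsity is minimax-optimal with no second stage.

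## 1 Introduction

Suppose that $x_1,\dots,x_n$ are independent copies of a centered random vector in $\mathbb R^d$ with covariance matrix $\Sigma$. Let $\Pi^*$ be the projection onto the span of the $k$ leading eigenvectors of $\Sigma$, and let $\widehat\Sigma$ be the sample covariance matrix. Sparse PCA estimates $\Pi^*$ when most of its mass lies on a few coordinates. Maximizing $\langle\widehat\Sigma,\Pi\rangle$ over sparse projections is NP-hard. A convex relaxation instead computes
$$\widehat\Pi\in\operatorname{argmax}\big\{\langle\widehat\Sigma,\Pi\rangle-\mathcal P(\Pi):\ 0\preceq\Pi\preceq I,\ \operatorname{Tr}\Pi=k\big\}\tag{1.1}$$
for a convex penalty or constraint $\mathcal P$. The standard choice is the entrywise $\ell_1$ norm (d'Aspremont et al., 2007; Vu et al., 2013).

Wang, Lu and Liu (2014) attributed the slow rate known for this choice to a "relaxation effect". They proposed to *tighten after relax*, that is, to use (1.1) only to initialize a local nonconvex iteration, and they advocated this as a general paradigm. Their evidence for the relaxation effect was an upper bound for one penalty, together with simulations. This leaves the basic question open: is a second stage needed, or only a better penalty? Existing lower bounds do not decide it.

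- Planted clique reductions (Berthet and Rigollet, 2013; Wang, Berthet and Samworth, 2016; Brennan and Bresler, 2019) concern the regime $n\ll s^2$. So do lower bounds for semidefinite programs (Krauthgamer et al., 2015; Potechin and Rajendran, 2022). In that regime two-stage methods are believed to fail as well.
- Oymak et al. (2015) and Zhang et al. (2017) prove suboptimality for particular families of penalties. Celentano and Montanari (2022) compare general convex penalties with message passing in linear regression. They work in a proportional regime where the errors do not vanish.

We answer the question over the $\ell_q$ balls that are standard in this problem (Birnbaum et al., 2013; Cai et al., 2013; Vu and Lei, 2013). For $0<q<2$ and effective sparsity $s$, put
$$r_{\rm stat}=\Big(\frac sn\Big)^{1-q/2},\qquad r_{\rm cvx}=\underbrace{\Big(\frac sn\Big)^{1-q/2}}_{\text{Minimax Rate}}+\underbrace{\Big(\frac{s^2}n\Big)^{1/q-1/2}}_{\text{Relaxation Effect}}.\tag{1.2}$$
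This paper makes three contributions. The rates below are for squared error and ignore logarithmic factors.

- Under the planted clique hypothesis, every polynomial-time program of the form (1.1) has worst-case error at least $r_{\rm cvx}$. This holds for Gaussian data, for every tuning rule, and after rounding.
- An explicit semidefinite program attains $r_{\rm cvx}$. In the exactly sparse setting of Wang, Lu and Liu (2014), it attains the minimax rate by itself, with a sharper bound than they obtained from two stages.
- Tightening the solution of this program attains $r_{\rm stat}$ in polynomial time, without a spiked covariance assumption.

Tightening is therefore necessary precisely when $s^{2-q}\gg n^{1-q}$. For $q=3/2$ and fixed $s$, the two rates are $n^{-1/4}$ and $n^{-1/6}$. For $q=1$ and $s=n^{0.4}$, they are $n^{-0.3}$ and $n^{-0.1}$. We know of no earlier polynomial gap in estimation rate between all tractable relaxations and an efficient algorithm.

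To see the mechanism, consider an eigenvector with one large coordinate and a weak tail spread over about $\sqrt n$ coordinates. A local method finds the tail through its correlation with the large coordinate. Suppose that the solution of (1.1) also contained the tail. That solution remains feasible when the correlation is removed and the tail direction becomes a separate hidden spike. It then raises the optimal value by a detectable amount, so the program would detect a spike that is believed to be undetectable.

Two earlier ideas are related. Bandeira et al. (2020) use quiet planting to show that certifying an optimal value is hard. Moitra et al. (2016) use monotonicity of semidefinite programs to limit their performance in community detection.

In §2 we give background, and in §3 we describe the estimators. The results are stated in §4 and proved in §5. Their scope is discussed in §6, and §7 concludes.

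**Notation:** We write $\|\cdot\|_2$ for the Euclidean and operator norms and $\|\cdot\|_{\rm F}$ for the Frobenius norm. The largest absolute entry of $A$ is $\|A\|_{\infty,\infty}$, and its largest row norm is $\|A\|_{2,\infty}$. The matrix $A_S$ keeps the rows in $S$ and sets the others to zero, and $\|A\|_{(\ell)}=\max_{|S|\le\ell}\|A_S\|_{\rm F}$. The entrywise absolute value of $A$ is $|A|$, and its diagonal part is $\operatorname{Diag}(A)$. For a projection $P$, let $P^\perp=I-P$. We set $L=\log n$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of $L$, and $c,C$ are positive constants that may vary between appearances.

## 2 Background

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, and let $\Delta=\lambda_k-\lambda_{k+1}>0$. Write $\Pi^*=U^*U^{*T}$ with $U^*\in\mathbb R^{d\times k}$ orthonormal.

**Subspace Distance:** Let $\mathcal A=\{\Pi:0\preceq\Pi\preceq I,\ \operatorname{Tr}\Pi=k\}$. For $\Pi\in\mathcal A$, put $e(\Pi)=\langle\Pi,\Pi^{*\perp}\rangle^{1/2}$. The next lemma is a form of the curvature bound of Vu et al. (2013).

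**Lemma 2.1.** For $\Pi\in\mathcal A$ we have $\|\Pi-\Pi^*\|_{\rm F}^2\le2e(\Pi)^2$, with equality for projections, and
$$\Delta\,e(\Pi)^2\le\langle\Sigma,\Pi^*-\Pi\rangle\le\lambda_1e(\Pi)^2.$$

*Proof.* The first claim follows from $\|\Pi\|_{\rm F}^2\le k$. For the second, write
$$\langle\Sigma,\Pi^*-\Pi\rangle=\langle\Sigma,\Pi^*(I-\Pi)\Pi^*\rangle-\langle\Sigma,\Pi^{*\perp}\Pi\Pi^{*\perp}\rangle.$$
Both matrices paired with $\Sigma$ on the right are positive semidefinite with trace $e(\Pi)^2$. □

Let $\mathsf{Round}(\Pi)$ project onto the eigenvectors of $\Pi$ with eigenvalue at least $1/2$. It is a nearest projection to $\Pi$, so rounding at most doubles the Frobenius error. If $\|\Pi-\Pi^*\|_2<1/2$, it projects onto the top $k$ eigenvectors of $\Pi$.

**Subspace Sparsity:** Let $\tau_m=\min_{|S|\le m}\|U^*-U_S^*\|_{\rm F}$. Exact $m$-sparsity means that $\tau_m=0$. We say that $\Pi^*$ lies in the $\ell_q$ ball of effective sparsity $s$ if
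$$\sum_{j=1}^d\|U^*_{j,*}\|_2^q\le s^{1-q/2}.\tag{2.1}$$
The $m$-th largest row norm is then at most $(s^{1-q/2}/m)^{1/q}$, and hence
$$\tau_m^2\le(s/m)^{2/q-1}.\tag{2.2}$$

**Tractable Relaxations:** A *penalty* is a proper lower semicontinuous function $\mathcal P:\mathcal A\to\mathbb R\cup\{\infty\}$. It may depend on the parameters of the model class, but not on the data. Its value function is
$$\Phi_{\mathcal P}(A)=\max_\Pi\{\langle A,\Pi\rangle-\mathcal P(\Pi)\}.$$

**Definition 2.2.** A *tractable relaxation* consists, for each $n$, of polynomially many penalties whose value functions can be evaluated to accuracy $1/n$ in polynomial time. An *associated estimator* selects one penalty by any data-driven rule. It returns any $\widehat\Pi$, computed from the data, whose objective in (1.1) is within $n^{-1/2}$ of the maximum.

The definition covers constraints, auxiliary variables and penalized least squares. In particular, it covers every efficiently solvable level of a semidefinite hierarchy. We do not even require $\mathcal P$ to be convex.

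**Planted Clique:** We use the hypothesis in the form with $K=o(\sqrt N)$, as in Brennan and Bresler (2019). A test has *vanishing advantage* if its rejection probabilities under the two distributions differ by $o(1)$.

**Hypothesis 2.3.** If $K=o(\sqrt N)$, every randomized polynomial-time test has vanishing advantage between $G(N,1/2)$ and $G(N,1/2)$ with a uniformly planted $K$-clique.

Only §4.5 uses the following bipartite version (Brennan and Bresler, 2020).

**Hypothesis 2.4.** The same holds for a $K_1\times K_2$ all-ones block planted uniformly in an $n\times p$ matrix of fair bits, when $n$ and $p$ are polynomially related, $K_1=o(\sqrt n)$ and $K_2=o(\sqrt p)$.

As is usual in such reductions, algorithms may sample Gaussian variables and do real arithmetic. All parameter sequences are computable in polynomial time, and $d\le n^{O(1)}$ in asymptotic statements.

## 3 A Two-Stage Estimator for Sparse PCA

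### 3.1 "Tighten" Stage: Truncated Orthogonal Iteration

Let $\mathsf T_{\widehat s}(Y)$ keep the $\widehat s$ rows of $Y$ with the largest norms, set the other rows to zero, and return an orthonormal basis of the column space. Given an orthonormal $U^{\rm init}$, we iterate
$$U^{(0)}=\mathsf T_{\widehat s}(U^{\rm init}),\qquad U^{(t+1)}=\mathsf T_{\widehat s}\Big(\widehat\Sigma U^{(t)}\big(U^{(t)T}\widehat\Sigma U^{(t)}\big)^{-1}\Big).\tag{3.1}$$
This is a variant of the SOAP algorithm of Wang, Lu and Liu (2014), which extends the method of Yuan and Zhang (2013). Our normalization before truncation involves only a small principal submatrix of $\widehat\Sigma$.

### 3.2 "Relax" Stage: A Stronger Semidefinite Program

With the convention $0/0=0$, define
$$\mathcal A_m=\Big\{\Pi\in\mathcal A:\ |\Pi|\preceq m\operatorname{Diag}(\Pi),\quad\sum_{i}\frac{\|\Pi e_i\|_2^2}{\Pi_{ii}}\le m\Big\},\qquad\widehat\Pi_m\in\operatorname*{argmax}_{\Pi\in\mathcal A_m}\langle\widehat\Sigma,\Pi\rangle.\tag{3.2}$$
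Every rank-$k$ projection with at most $m$ nonzero rows lies in $\mathcal A_m$. The first constraint follows from $|\Pi_{ij}|\le\sqrt{\Pi_{ii}\Pi_{jj}}$ and Cauchy–Schwarz. The second follows from $\|\Pi e_i\|_2^2=\Pi_{ii}$.

It suffices to test the first constraint on nonnegative vectors. It is therefore equivalent to the existence of a symmetric $M$ with $|\Pi_{ij}|\le M_{ij}$ and $M\preceq m\operatorname{Diag}(\Pi)$. The second constraint is representable by second-order cones. Hence (3.2) is a semidefinite program with $O(d^2)$ variables.

For $k=1$, the relaxation of d'Aspremont et al. (2007) tests our first constraint only on the all-ones vector. Related valid inequalities have been used to certify optimization bounds by Bertsimas et al. (2022) and Kim et al. (2022). Cifuentes and Li (2026) study the weaker constraint $\Pi\preceq m\operatorname{Diag}(\Pi)$.

## 4 Theoretical Results

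Let $\mathcal M_d(k,\kappa)$ be the class of distributions of $\Sigma^{1/2}Z$ with $\lambda_1/\Delta\le\kappa$, where $Z$ is centered, isotropic and sub-Gaussian with variance proxy at most $2$. Let $\mathcal M_d(k,\kappa,q,s)$ be the subclass that satisfies (2.1).

### 4.1 Main Result

**Theorem 4.1.** Fix $k\ge1$, $q\in(0,2)$ and $\gamma>0$. Suppose that
$$2n\le d\le n^{O(1)},\qquad(2k)^{2/(2-q)}\le s\le n^{1/2-\gamma},\qquad2\le\kappa\le L^{O(1)}.$$
For all large $n$, the following statements hold over $\mathcal M_d(k,\kappa,q,s)$.

**(a) Two stages attain the minimax rate.** With suitable parameters, (3.2) followed by (3.1) runs in polynomial time and has squared Frobenius error $\widetilde O(r_{\rm stat})$ with probability at least $1-2/d$. Every estimator has squared error at least $c\,r_{\rm stat}$ with probability at least $1/2$ under some Gaussian member of the class.

**(b) One stage attains $r_{\rm cvx}$.** For suitable $m$, we have $\|\widehat\Pi_m-\Pi^*\|_{\rm F}^2=\widetilde O(r_{\rm cvx})$ with probability at least $1-1/d$.

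**(c) No tractable relaxation does better.** Assume Hypothesis 2.3 and $\kappa\ge2L^6$. For every estimator $\widehat\Pi$ associated with a tractable relaxation, some Gaussian member of the class satisfies
$$\mathbb P\Big(\|\widehat\Pi-\Pi^*\|_{\rm F}^2\ge\widetilde\Omega(r_{\rm cvx})\Big)\ge\frac12.$$
The same statement holds for $\mathsf{Round}(\widehat\Pi)$.

*Proof.* See §5.4. □

For Gaussian spiked models, Ma (2013) and Cai et al. (2013) already obtained rates like those in (a) with two-stage methods. The lower bound in (a) is also known. The main new statements are (b) and (c).

### 4.2 Analysis of the "Tighten" Stage

**Theorem 4.2.** Let the distribution belong to $\mathcal M_d(k,\kappa)$. Let $k\le m\le d$ and $\widehat s=\lceil1024\kappa^2\rceil m$. Suppose that
$$\xi:=\kappa\Big(\tau_m+\sqrt{\widehat s(k+\log d)/n}\Big)\le c/\kappa.$$
With probability at least $1-1/d$, for every orthonormal $U^{\rm init}$ with $\|U^{\rm init}(U^{\rm init})^T-\Pi^*\|_{\rm F}\le1/(64\kappa)$, the iterates satisfy
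$$\|U^{(t)}U^{(t)T}-\Pi^*\|_{\rm F}\le C\xi+\big(1-1/(2\kappa)\big)^t.$$

*Proof.* See §5.1. □

### 4.3 Analysis of the "Relax" Stage

**Theorem 4.3.** Let the distribution belong to $\mathcal M_d(k,\kappa)$. Suppose that $k\le m\le\min\{d,\,c\kappa^{-1}\sqrt{n/\log d}\}$ and $\tau_m<1$. With probability at least $1-1/d$,
$$\|\widehat\Pi_m-\Pi^*\|_{\rm F}^2\le C\kappa\tau_m^2+C\kappa^2\frac{m(k+\log d)}n.\tag{4.1}$$
If $\tau_m=0$, the bound improves to
$$\|\widehat\Pi_m-\Pi^*\|_{\rm F}^2\le C\frac{\lambda_1\lambda_{k+1}}{\Delta^2}\cdot\frac{m(k+\log d)}n.\tag{4.2}$$

*Proof.* See §5.2. □

The rate (4.2) is the one that Vu and Lei (2013) obtain by exhaustive search. It holds under the sample size condition of Wang, Lu and Liu (2014), and it removes the factor $k(\lambda_k/\Delta)^4$ from their bound on the squared error.

Theorems 4.2 and 4.3 describe the same trade-off between bias and variance. The local iteration allows $m$ up to about $n$, whereas the relaxation stops near $\sqrt n$. The next result shows that every relaxation must stop there.

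### 4.4 Every Tractable Relaxation Shrinks the Tail

For a unit vector $h$ supported on coordinates $k+1,\dots,k+n$, put
$$U^*=\big[\sqrt{1-\epsilon^2}\,e_1+\epsilon h,\ e_2,\dots,e_k\big],\qquad\Sigma=I_{k+n}+\delta\,U^*U^{*T}.\tag{4.3}$$
For $d=k+n$ this is the standard spiked model. For larger $d$ we append coordinates of variance zero.

**Theorem 4.4.** Assume Hypothesis 2.3. Let $\delta=L^{-6}$ and $L^6\sqrt{k/n}\le\epsilon^2\le1$. For every tractable relaxation there are unit vectors $h=h_n$, with at most $\sqrt n$ nonzero entries, for which the following holds. If the data are Gaussian with covariance (4.3), then with probability tending to one,
$$h^T\widehat\Pi h\le\epsilon^2/L,\qquad\text{whereas}\qquad h^T\Pi^*h=\epsilon^2.$$
The bound holds simultaneously for all penalties in the family and all $\widehat\Pi$ with objective within $n^{-1/2}$ of the maximum.

*Proof.* See §5.3. □

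Because the bound is simultaneous, even tuning with knowledge of $\Pi^*$ does not help.

### 4.5 Constant Eigengap and Indefinite Estimators

Theorem 4.1(c) uses a logarithmically small eigengap and the constraint $\Pi\succeq0$. For a single penalty, both can be removed under the bipartite hypothesis, using sub-Gaussian data.

**Theorem 4.5.** Assume Hypothesis 2.4. Let $k=1$, $\kappa=21$ and $2nL^5\le d\le n^{O(1)}$, with $q$ and $s$ as in Theorem 4.1. Let $\mathcal P$ be a tractable penalty whose domain is any set of symmetric matrices of Frobenius norm at most $2$. Let $\widehat\Pi$ maximize $\langle\widehat\Sigma,\Pi\rangle-\mathcal P(\Pi)$. Then, for large $n$, some member of $\mathcal M_d(1,21,q,s)$ satisfies $\|\widehat\Pi-\Pi^*\|_{\rm F}^2\ge\widetilde\Omega(r_{\rm cvx})$ with probability at least $1/3$.

*Proof.* See §5.5. □

## 5 Proof of Main Results

The first two proofs share the following notation. Let $W=\widehat\Sigma-\Sigma$, and let $S$ index the $m$ largest rows of $U^*$. Since $\tau_m<1$, the matrix $U_S^*$ has rank $k$. Let $V$ be an orthonormal basis of its column space, and put $P=VV^T$. Then $PU^*=U_S^*$, so
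$$e(P)=\tau_m,\qquad\|P-\Pi^*\|_{\rm F}=\sqrt2\,\tau_m.$$

**Lemma 5.1.** Let $\ell\ge2$ and $n\ge k+\ell\log d$. With probability at least $1-1/d$, every principal submatrix of $W$ of size at most $\ell$ has operator norm at most $C\lambda_1\sqrt{\ell\log d/n}$, and
$$\|QWV\|_{2,\infty}^2\le C\lambda_1\|Q\Sigma Q\|_2\frac{k+\log d}n\qquad\text{for }Q\in\{I,P^\perp\}.$$

*Proof.* See §A. □

### 5.1 Proof of Theorem 4.2

Put $\eta=1/(32\kappa)$ and $g=\Delta/\lambda_k$. Then $g\ge1/\kappa=32\eta$ and $m/\widehat s\le\eta^2$.

**Lemma 5.2.** Let $Y=U^*M+N$, where the smallest singular value of $M$ satisfies $\sigma_k(M)\ge1-\eta$. Suppose that
$$\nu:=(1+\eta)\big(\|N\|_{(2\widehat s)}+2\tau_m\|M\|_2\big)\le\eta.$$
Then $\|\Pi^{*\perp}\mathsf T_{\widehat s}(Y)\|_{\rm F}\le\nu/(1-2\eta)$.

*Proof.* Let $\widehat S$ be the set of retained rows, and put $E=Y_{S\cup\widehat S}-U^*_SM$. Then $\|E\|_{\rm F}\le\|N\|_{(2\widehat s)}+\tau_m\|M\|_2$. The retained rows are the largest ones, so
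$$\|Y_{S\setminus\widehat S}\|_{\rm F}\le\sqrt{m/\widehat s}\,\|Y_{\widehat S\setminus S}\|_{\rm F}\le\eta\|E\|_{\rm F}.$$
Thus $\|Y_{\widehat S}-U^*M\|_{\rm F}\le\nu$. It follows that $\sigma_k(Y_{\widehat S})\ge1-2\eta$ and $\|\Pi^{*\perp}Y_{\widehat S}\|_{\rm F}\le\nu$. □

Work on the event of Lemma 5.1 with $\ell=4\widehat s$. Since $\xi\le c/\kappa$, the relevant submatrices of $W$ have norm at most $\omega:=\eta\lambda_k/4$. Write $a_t=\|\Pi^{*\perp}U^{(t)}\|_{\rm F}$. Lemma 5.2 with $M=U^{*T}U^{\rm init}$ and $N=\Pi^{*\perp}U^{\rm init}$ gives $a_0\le\eta$.

Suppose that $a_t\le\eta$. Put $U=U^{(t)}$ and $\Lambda=U^T\widehat\Sigma U$. Then
$$\Lambda\succeq\big(\lambda_k(1-\eta^2)-\omega\big)I\succeq\lambda_k(1-\eta/2)I.$$
The matrix truncated in (3.1) is $Y=U^*M+N$, where
$$M=U^{*T}\Sigma U\Lambda^{-1},\qquad N=(\Sigma\Pi^{*\perp}U+WU)\Lambda^{-1}.$$
We have $\|M\|_2\le2\lambda_1/\lambda_k$ and $\|U^TN\|_2\le(\eta^2+\eta/4)/(1-\eta/2)\le\eta$. Because $U^TY=I$, the second bound gives $\sigma_k(M)\ge1-\eta$.

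Split $U=PU+P^\perp U$. The second part has at most $2\widehat s$ nonzero rows and Frobenius norm at most $a_t+\sqrt2\tau_m$. Therefore
$$\|N\|_{(2\widehat s)}\le\frac{(\lambda_{k+1}+\omega)a_t+\sqrt2\omega\tau_m+\sqrt{2\widehat s}\,\|WV\|_{2,\infty}}{\lambda_k(1-\eta/2)}.$$
Using Lemma 5.1 and $\lambda_1/\lambda_k\le\kappa g$, we obtain
$$\frac\nu{1-2\eta}\le(1+4\eta)(1-g+\eta/4)\,a_t+Cg\xi\le(1-g/2)a_t+Cg\xi.$$
The right side is at most $\eta$ when $c$ is small. Lemma 5.2 now gives $a_{t+1}\le(1-g/2)a_t+Cg\xi\le\eta$. Summing this recursion and applying Lemma 2.1 proves the theorem. □

### 5.2 Proof of Theorem 4.3

The usual analysis of the $\ell_1$ relaxation multiplies $m\|W\|_{\infty,\infty}$ by the error. Under our constraints, it multiplies only the squared error.

**Lemma 5.3.** Let $\Pi\in\mathcal A_m$. Put $t^2=\langle\Pi,P^\perp\rangle$, $b=\|P^\perp WV\|_{2,\infty}$ and $\rho=\|W\|_{\infty,\infty}$. Then
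$$\langle W,\Pi-P\rangle\le4\sqrt m\,b\,t+5m\rho\,t^2.$$

*Proof.* Let $T$ be the coordinate projection onto $S^c$, and let $R=I-P-T$. The projections $P,R,T$ are mutually orthogonal, and $\operatorname{Tr}(R\Pi)+\operatorname{Tr}(T\Pi)=t^2$. We claim that
$$\sum_{i,j\notin S}|\Pi_{ij}|\le mt^2,\qquad\sum_{i\notin S}\|\Pi e_i\|_2\le\sqrt m\,t,\qquad\sum_{i\notin S}\|R\Pi e_i\|_2\le\sqrt m\,t^2.\tag{5.1}$$
For the first bound, test the first constraint of (3.2) on the indicator of $S^c$. The second bound follows from the second constraint and Cauchy–Schwarz.

For the third, put $D=\operatorname{Diag}(\Pi)$. The inequality $x^T\Pi x\le|x|^T|\Pi||x|$ gives $\Pi\preceq mD$. Hence $\Pi^{1/2}D^\dagger\Pi^{1/2}\preceq mI$, where $D^\dagger$ is the pseudoinverse, and so $\Pi D^\dagger\Pi\preceq m\Pi$. By Cauchy–Schwarz,
$$\Big(\sum_{i\notin S}\|R\Pi e_i\|_2\Big)^2\le\operatorname{Tr}(T\Pi)\operatorname{Tr}(R\Pi D^\dagger\Pi)\le mt^4.$$

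We now bound the contribution of each block of $\Pi-P$.

- The matrices $P(I-\Pi)P$ and $R\Pi R$ are positive semidefinite, supported on $S\times S$, and have trace at most $t^2$. Together they contribute at most $2m\rho t^2$.
- The block $T\Pi T$ contributes at most $m\rho t^2$, by (5.1).
- The block $T\Pi R$ and its transpose contribute at most $2m\rho t^2$, by (5.1) and $\|RWe_i\|_2\le\sqrt m\rho$.
- The remaining blocks contribute $2\langle P^\perp WV,P^\perp\Pi V\rangle$. The row norms of $P^\perp\Pi V$ sum to at most $\sqrt m\,t$ over $S$, because $\|P^\perp\Pi\|_{\rm F}\le t$. The same bound holds over $S^c$, by (5.1). The contribution is thus at most $4\sqrt m\,bt$. □

Lemma 5.1 with $\ell=2$ gives $5m\rho\le\Delta/8$. Take $\Pi=\widehat\Pi_m$ and $e=e(\widehat\Pi_m)$. Then $t=\|P^\perp\Pi^{1/2}\|_{\rm F}\le e+\sqrt2\tau_m$. Since $P$ is feasible, optimality and Lemmas 2.1 and 5.3 yield
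$$\Delta e^2\le\langle\Sigma,\Pi^*-P\rangle+\langle W,\Pi-P\rangle\le\lambda_1\tau_m^2+\frac{32mb^2}\Delta+\frac\Delta4t^2.$$
Substituting $t^2\le2e^2+4\tau_m^2$ gives $e^2\le4\kappa\tau_m^2+64mb^2/\Delta^2$. Lemmas 2.1 and 5.1 now give (4.1). If $\tau_m=0$, then $\|P^\perp\Sigma P^\perp\|_2=\lambda_{k+1}$, which gives (4.2). □

### 5.3 Proof of Theorem 4.4

We need two standard facts, both proved in §A. The first is the Gaussianization device of Ma and Wu (2015) and Brennan et al. (2018).

**Lemma 5.4.** Let $\mu=c_0/\sqrt L$ for a small absolute constant $c_0$. There is a randomized polynomial-time map that sends the bit $1$ to $N(\mu,1)$, and sends a fair bit to within $O(n^{-4})$ of $N(0,1)$ in total variation.

**Lemma 5.5.** Let $\Phi$ be $\varrho$-Lipschitz in Frobenius norm, and let $A$ be a fixed symmetric matrix. Let $X,X'$ be independent copies of an $n\times p$ matrix with independent centered Gaussian entries of variance at most $2$. With probability at least $1-Ce^{-cL^2}$,
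$$\big|\Phi(A+X^TX/n)-\Phi(A+X'^TX'/n)\big|\le\varrho L\sqrt{n+p}\,/n.$$

**Proof Strategy:** We couple three data matrices with the same noise. The matrix $X_0$ does not involve $h$. The matrix $X_{\rm obs}$ is a sample from (4.3). The matrix $X_{\rm pl}$ contains a hidden spike in direction $h$. Hardness forces the optimal values at $X_{\rm pl}$ and $X_0$ to be close. We then insert the solution for $X_{\rm obs}$ into the program for $X_{\rm pl}$. The test itself never constructs $X_{\rm obs}$.

Write $F_\Pi(X)=\langle X^TX/n,\Pi\rangle-\mathcal P(\Pi)$ and $\Phi_{\mathcal P}[X]=\max_\Pi F_\Pi(X)$. For every $z\in\mathbb R^n$,
$$F_\Pi(X+zh^T)-F_\Pi(X)=\frac2n\,z^TX\Pi h+\frac{\|z\|_2^2}n\,h^T\Pi h.\tag{5.2}$$

**Step 1: The coupling.** Take a planted clique instance on $2n$ vertices with $K=\lfloor\sqrt{n/L}\rfloor$. Form the $n\times n$ adjacency block between the two halves of the vertex set. Apply Lemma 5.4 to each entry, and multiply the rows and columns by independent random signs. Up to total variation $o(1)$, the result is a standard Gaussian matrix $G$ under the null, and
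$$G+\mu\sqrt{K_2}\,ah^T$$
under the alternative.

Here $K_1$ and $K_2$ count the clique vertices in the two halves. The vector $a\in\{0,\pm1\}^n$ has $K_1$ nonzero entries, and $h$ has $K_2$ nonzero entries, each equal to $\pm K_2^{-1/2}$. All signs are independent and uniform, and $(a,h)$ is independent of $G$. With probability tending to one, $K_1,K_2\ge K/3$. We restrict to this event, on which
$$\theta:=\mu^2K_1K_2/n\ge cL^{-2}.$$

Place this matrix in columns $k+1,\dots,k+n$, and embed $h$ accordingly. In the first $k$ columns put
$$G_1+\sqrt\delta\,\big[\sqrt{1-\epsilon^2}f_1,\ f_2,\dots,f_k\big],$$
where $G_1\in\mathbb R^{n\times k}$ and $f_j\in\mathbb R^n$ are fresh standard Gaussians. Set any remaining columns to zero. Call the resulting matrix $X_0$ under the null and $X_{\rm pl}$ under the alternative. On a common probability space,
$$X_{\rm pl}=X_0+\mu\sqrt{K_2}\,ah^T,\qquad X_{\rm obs}:=X_0+\sqrt\delta\,\epsilon f_1h^T.$$
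Given $h$, the rows of $X_{\rm obs}$ are independent Gaussians with covariance (4.3).

**Step 2: The optimal value cannot detect the spike.** Put $\zeta=L\sqrt{3k/n}$, and draw an independent copy $X_0'$ of $X_0$. Consider the test that rejects if, for some penalty, the computed value at the constructed matrix exceeds the computed value at $X_0'$ by more than $2\zeta$. It runs in polynomial time.

Each $\Phi_{\mathcal P}$ is $\sqrt k$-Lipschitz, and $k\le n$. By Lemma 5.5 and a union bound, the test has size $o(1)$. By Hypothesis 2.3, its power is also $o(1)$. Applying Lemma 5.5 once more, with probability tending to one,
$$\Phi_{\mathcal P}[X_{\rm pl}]\le\Phi_{\mathcal P}[X_0]+4\zeta\qquad\text{for every }\mathcal P\text{ in the family}.\tag{5.3}$$

**Step 3: Transferring the solution.** Fix a penalty, and let $\Pi_0$ be a maximizer at $X_0$. Among the $n^{-1/2}$-maximizers at $X_{\rm obs}$, let $\widehat\Pi$ have the largest value of $w=h^T\widehat\Pi h$. Since $0\preceq\widehat\Pi\preceq I$, we have $w\le1$ and $\|\widehat\Pi h\|_2\le\sqrt w$. With probability tending to one, $\|X_0\|_2$ and $\|f_1\|_2$ are at most $C\sqrt n$. We apply (5.2) three times.

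First, the signs of $a$ are independent of $X_0\widehat\Pi h$. By Hoeffding's inequality, $|a^TX_0\widehat\Pi h|\le CL\sqrt{nw}$, except with probability $2e^{-L^2/2}$. Hence
$$F_{\widehat\Pi}(X_{\rm pl})-F_{\widehat\Pi}(X_0)\ge\theta w-C\sqrt{KL/n}\,\sqrt w.\tag{5.4}$$

Second, Cauchy–Schwarz gives
$$F_{\widehat\Pi}(X_0)-F_{\widehat\Pi}(X_{\rm obs})\ge-C\sqrt\delta\,\epsilon\sqrt w.\tag{5.5}$$

Third, the signs of $h$ are independent of the vector $\Pi_0X_0^Tf_1/n$, whose norm is at most $C$. Its inner product with $h$ is therefore at most $CL/\sqrt K$ in absolute value, except with probability $2e^{-L^2/2}$. Since $h^T\Pi_0h\ge0$ and $n^{-1/2}\le\zeta$,
$$F_{\widehat\Pi}(X_{\rm obs})\ge F_{\Pi_0}(X_{\rm obs})-\zeta\ge\Phi_{\mathcal P}[X_0]-C\sqrt\delta\,\epsilon L/\sqrt K-\zeta.\tag{5.6}$$

Add (5.4), (5.5) and (5.6). Then use $F_{\widehat\Pi}(X_{\rm pl})\le\Phi_{\mathcal P}[X_{\rm pl}]$ and (5.3). A union bound shows that, with probability tending to one, every penalty satisfies
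$$\theta w\le C\Big(\sqrt\delta\,\epsilon+\sqrt{KL/n}\Big)\sqrt w+\frac{C\sqrt\delta\,\epsilon L}{\sqrt K}+5\zeta.\tag{5.7}$$
With our choices of $K$, $\delta$ and $\epsilon$, this implies
$$cL^{-2}w\le CL^{-11/4}\epsilon\sqrt w+CL^{-4}\epsilon^2.$$
Hence $w\le CL^{-3/2}\epsilon^2\le\epsilon^2/L$ for large $n$. The probability so far includes the random choice of $h$, so some deterministic $h$ does at least as well. □

### 5.4 Proof of Theorem 4.1

**Upper bounds.** Put
$$m_*=\lceil s^{1-q/2}n^{q/2}\rceil,\qquad m_0=\min\big\{m_*,\lfloor c\kappa^{-1}\sqrt{n/\log d}\rfloor\big\}.$$
By (2.2), we have $\tau_{m_*}^2\le r_{\rm stat}$ and $\tau_{m_0}^2=\widetilde O(r_{\rm cvx})$. Also, $m_0/n\le m_*/n\le2r_{\rm stat}$. Theorem 4.3 with $m=m_0$ proves (b).

Both rates are polynomially small because $s\le n^{1/2-\gamma}$. For large $n$, the top $k$ eigenvectors of $\widehat\Pi_{m_0}$ therefore satisfy the initialization condition of Theorem 4.2. Applying that theorem with $m=m_*$ and $t=\lceil2\kappa L\rceil$ gives the upper bound in (a). The proof in §5.2 shows that solving (3.2) to objective accuracy $\Delta/n$ is sufficient.

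**Minimax lower bound.** Take $U^*$ as in (4.3), with $h\in\{\pm m_*^{-1/2}\}^{m_*}$, $\epsilon^2=c_1m_*/n$ and $\delta=1$. For small $c_1$, these models belong to the class. The Varshamov–Gilbert bound supplies $e^{m_*/8}$ such vectors with pairwise distances at least $1$. Their projections are $c\epsilon$-separated, and the pairwise Kullback–Leibler divergences of the samples are at most $Cn\epsilon^2=Cc_1m_*$. Fano's inequality completes the proof of (a).

**Lower bound for relaxations.** Put $B=(s^2/n)^{1/q-1/2}$ and $\epsilon^2=2^{-2/q}B$. Note that
$$r_{\rm stat}=B^{q/2}\big(n^{-1/2}\big)^{1-q/2}.\tag{5.8}$$
If $\epsilon^2<L^6\sqrt{k/n}$, then (5.8) gives $r_{\rm cvx}=\widetilde O(r_{\rm stat})$, and (c) follows from (a).

Otherwise, (5.8) gives $r_{\rm cvx}\le2B$, and Theorem 4.4 applies. Its model has $\lambda_1/\Delta\le2L^6$. It also satisfies (2.1), because
$$\sum_j\|U^*_{j,*}\|_2^q\le k+\epsilon^q(\sqrt n)^{1-q/2}=k+\tfrac12s^{1-q/2}\le s^{1-q/2}.$$
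We have $\|\Pi^*h\|_2=\epsilon$ and $\|\widehat\Pi h\|_2\le\epsilon/\sqrt L$. Since $\mathsf{Round}(\widehat\Pi)\preceq2\widehat\Pi$, we also have $\|\mathsf{Round}(\widehat\Pi)h\|_2\le\epsilon\sqrt{2/L}$. Both estimators therefore have error at least $(1-o(1))\epsilon$, even in operator norm. □

### 5.5 Proof of Theorem 4.5

Set $p=\lceil nL^5\rceil$, $K_1=\lfloor\sqrt{n/L}\rfloor$, $K_2=\lceil\sqrt nL^2\rceil$ and $\zeta=4L^{7/2}/\sqrt n$. Define $t$ by
$$(10t)^q=\tfrac12(s/K_2)^{1-q/2}.$$
Then $t\to0$, and $t^2$ equals $B$ up to powers of $L$. If $t^2<L^4/\sqrt n$, the claim follows from (5.8) and Theorem 4.1(a). We may therefore assume that $\zeta=o(t^2)$, and it suffices to show that the error exceeds $t/4$.

**A convex function of two variables.** Let $h$ have a uniformly random support of size $K_2$ in $\{2,\dots,p+1\}$, with independent entries $\pm K_2^{-1/2}$. Put
$$\Gamma(x,y)=e_1e_1^T+x(e_1h^T+he_1^T)+y\,hh^T.$$
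Let $G$ be an $n\times(p+1)$ standard Gaussian matrix, and let $J$ be diagonal with independent fair bits. Put $\widehat H=G^TJG/n$, and pad all matrices with zeros to dimension $d$. The function
$$\phi(x,y)=\Phi_{\mathcal P}\big(\widehat H+\Gamma(x,y)/2\big)-\Phi_{\mathcal P}\big(\widehat H+\Gamma(0,0)/2\big)$$
is convex. We claim that, with probability tending to one,
$$\phi\ge-2\zeta\ \text{ on }[0,1]^2,\qquad\phi(0,y)\le4\zeta\ \text{ for }0\le y\le2.\tag{5.9}$$

For the first bound, let $\Pi_0$ be a maximizer at $(0,0)$. It is independent of $h$, and
$$\phi(x,y)\ge x\,e_1^T\Pi_0h+\tfrac y2h^T\Pi_0h.$$
Since $\|\Pi_0\|_{\rm F}\le2$, both $|e_1^T\Pi_0h|$ and $|h^T\Pi_0h|$ have expectation at most $C/\sqrt p=o(\zeta)$. For the latter, bound the diagonal part in $L^1$ and the off-diagonal part in $L^2$. Markov's inequality gives the first bound.

For the second, Gaussianize a bipartite instance as in Step 1 of §5.3, and prepend one Gaussian column. Apply the test of Step 2 to the statistic $Y\mapsto\Phi_{\mathcal P}(Y^TJY/n+e_1e_1^T/2)$, using the same $J$ for the independent copy. Each of the matrices $Y_\pm=G\pm\mu\sqrt{K_2}\,ah^T$ has the planted law. By Hypothesis 2.4 and Lemma 5.5, with probability tending to one, both statistics exceed the statistic of $G$ by at most $4\zeta$. Moreover,
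$$\frac{Y_+^TJY_++Y_-^TJY_-}{2n}=\widehat H+\theta'hh^T,\qquad\theta'=\frac{\mu^2K_2\,a^TJa}{n},$$
and $\theta'\to\infty$ in probability. Convexity gives $\phi(0,2\theta')\le4\zeta$. Together with $\phi(0,0)=0$, this proves (5.9).

**Two models.** For $(x,y)\in\{(4t,16t^2),\ (t,0.9)\}$, consider the equal mixture of $N(0,I_{p+1})$ and $N(0,\Gamma(x,y))$. Its covariance is $(I_{p+1}+\Gamma)/2$, and its whitened version has variance proxy at most $2$. For large $n$, we have $\lambda_1/\Delta\le21$. The leading eigenvector lies in the span of $e_1$ and $h$, and its $h$-component is at most $10t$. Both mixtures therefore belong to the class. The entry $e_1^T\Pi^*h$ equals $4t/(1+16t^2)$ in the first model and $t/\sqrt{0.01+4t^2}$ in the second.

Generate both samples by using row $i$ of $G$ whenever $J_{ii}=1$. In each model, $\mathbb E\|\widehat\Sigma-\widehat H-\Gamma/2\|_{\rm F}^2\le C/n$. Thus, with probability tending to one, its estimator $\widehat\Pi$ is a $4\zeta$-maximizer at $\widehat H+\Gamma(x,y)/2$. Consequently,
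$$\phi(x',y)\ge\phi(x,y)+(x'-x)\,e_1^T\widehat\Pi h-4\zeta\qquad\text{for all }x'.\tag{5.10}$$

Suppose that both estimators have error at most $t/4$. Take $x'=0$ in the first model and $x'=2t$ in the second. Then (5.9) and (5.10) give
$$\phi(4t,16t^2)\le17t^2+8\zeta,\qquad\phi(2t,0.9)\ge9.5t^2-6\zeta.$$
The point $(2t,0.9)$ is the midpoint of $(4t,16t^2)$ and $(0,1.8-16t^2)$. Convexity therefore gives $\phi(2t,0.9)\le8.5t^2+6\zeta$, which contradicts $\zeta=o(t^2)$. Hence one of the two models has failure probability at least $1/2-o(1)$. Fixing a suitable $h$ completes the proof. □

## 6 Discussion

**Relationship with Computational Lower Bounds:** Reductions usually show that an estimation problem is hard. The problem in Theorem 4.1 is easy, and the reduction restricts the form of its efficient solutions. Over this class, when $r_{\rm cvx}\gg r_{\rm stat}$ by a power of $n$, a program of the form (1.1) cannot be both globally solvable in polynomial time and minimax-optimal. Tightening escapes the argument because it does not compute a global optimum on every input.

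**Scope:** The lower bounds for relaxations are conditional. Some complexity assumption is needed for a class as broad as Definition 2.2, since exhaustive search also has the form (1.1). The bounds concern the solution and, in Theorem 4.1, its rounding. They do not cover procedures that transform $\widehat\Sigma$ nonlinearly, learn coordinate weights from the data, or refit the solution. We have not optimized the logarithmic factors.

**A Weaker Hypothesis:** Suppose that hardness is assumed only for $K=n^{1/2-\alpha}$, with $\alpha>0$ small. For fixed $k$, inequality (5.7) still gives $w=o(\epsilon^2)$ when $\delta=n^{-6\alpha}$ and $\epsilon^2\ge n^{-1/2+6\alpha}$. The upper bounds depend polynomially on $\kappa$, so the separation survives with exponents changed by $O(\alpha)$.

## 7 Conclusion

Up to logarithmic factors, and under the planted clique hypothesis, a tractable relaxation can fit about $\sqrt n$ coordinates of a principal subspace and no more. A local refinement can fit about $n$. Under exact sparsity with $n\gtrsim s^2\log d$, the first budget is enough, and the program (3.2) makes tightening unnecessary. Under approximate sparsity it may not be enough, and the resulting loss is the second term of (1.2). In that regime the relaxation effect proposed by Wang, Lu and Liu (2014) is real, and no choice of penalty removes it.

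## A Proofs of the Auxiliary Lemmas

**Proof of Lemma 5.1.** For fixed $u,v$ and $0<x\le Cn$, Bernstein's inequality gives
$$|u^TWv|\le C'\|\Sigma^{1/2}u\|_2\|\Sigma^{1/2}v\|_2\sqrt{x/n}$$
with probability at least $1-2e^{-x}$. For the first claim, take a union bound over $1/4$-nets of all $\ell$-sparse unit spheres. These contain at most $(9d)^\ell$ points in total. For the second, take $u=Qe_i$ and $v=Vz$, where $z$ ranges over a $1/2$-net of the unit sphere of $\mathbb R^k$. There are at most $2d\cdot5^k$ such pairs. □

**Proof of Lemma 5.4.** Let $\varphi_\mu$ be the density of $N(\mu,1)$. On input $1$, sample from $\varphi_\mu$. On input $0$, propose from $\varphi_0$ and accept with probability $(1-\varphi_\mu/(2\varphi_0))_+$, making at most $n$ attempts. Each attempt succeeds with probability at least $1/2$, and the accepted value has density proportional to $(2\varphi_0-\varphi_\mu)_+$. The discarded negative part has mass at most $\mathbb P\big(N(\mu,1)>(\log2)/\mu\big)$, which is at most $n^{-4}$ for small $c_0$. Averaging the two output laws gives $\varphi_0$ up to $O(n^{-4})$. □

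**Proof of Lemma 5.5.** The set $\{\|X\|_2\le C\sqrt{n+p}\}$ has probability at least $1-2e^{-n}$. On this set, the map $X\mapsto\Phi(A+X^TX/n)$ is $2C\varrho\sqrt{n+p}/n$-Lipschitz in Frobenius norm. Extend it to the whole space with the same constant, and apply Gaussian concentration. □
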